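# Depths with the projection property: Convex order and computation in high dimensions

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62H05, 60E15, 68Q17

**Keywords:** Algorithm, Convex order, Data depth, Expectile, NP-hardness

## Abstract

Many data depths are infima of depths of univariate projections. Some, such as the expectile depth, can be computed efficiently in any dimension, while the halfspace depth is NP-hard. We show that the dividing line is the convex order. Fix an affine invariant depth of this kind and a level at which its univariate central regions are nonempty compact intervals. If these intervals grow with the convex order and can be evaluated in polynomial time, then membership in the multivariate region can be decided, to any fixed accuracy, in time polynomial in the sample size and the dimension. If they do not grow with the convex order, the problem is NP-hard at some fixed accuracy, provided that the endpoints satisfy two continuity conditions and the interval of a normal distribution is not a single point. For the halfspace M-depths with loss $|t|^p$, $p\ge1$, the contrast is extreme. The expectile depth ($p=2$) is the value of a linear program. For every other $p$ and every $0<\varepsilon<1/4$, it is NP-hard to tell depth at most $\varepsilon$ from depth at least $1/2-\varepsilon$.

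## 1. Introduction

Tukey [24] assessed the centrality of a point through the univariate projection in which it looks most extreme. Dyckerhoff [10] isolated this feature as the (weak) projection property. It is shared by the halfspace, Mahalanobis and zonoid depths, the projection depth [25], and the weighted-mean depths [12].

Cascos and Ochoa [6] studied the member of this class built from the expectiles of Newey and Powell [23]. They showed that it has the strong projection property, that inclusion of its regions describes the linear convex order, and that it can be computed quickly in the plane. Daouia and Paindaveine [8] placed it in a family of halfspace M-depths, which also contains Tukey's.

Once the dimension is part of the input, depths with the projection property behave very differently from one another. The zonoid depth reduces to a linear program [11]. The halfspace depth is NP-hard to compute [18] and to approximate [1], and the work of Guruswami and Raghavendra [15] and Feldman et al. [14] on learning halfspaces essentially rules out any nontrivial additive approximation. Bernholt [4] proved the NP-hardness of the projection depth and of several robust estimators. Each of these results concerns one particular notion. For the class as a whole there are numerical searches over directions [13], but we know of no earlier criterion that says which of its members admit an efficient algorithm.

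This paper gives such a criterion, which ties together two topics treated separately in [6], stochastic orders and computation. The contributions are:

(i) a polynomial-time approximation scheme for all regions whose univariate intervals grow with the convex order and can be evaluated efficiently (Theorem 1);

(ii) the converse, under continuity and nondegeneracy assumptions: a single violation of the convex order, in dimension one, makes approximate membership NP-hard (Theorem 2 and Corollary 1);

(iii) the optimal inapproximability of every M-depth with power loss other than the expectile depth, and of the projection depth (Theorem 3).

The main difficulty lies in (ii). The depth is not given by any formula, and the direction of projection is unconstrained, so a reduction has no side conditions with which to force discrete choices.

Section 2 deals with univariate intervals and Section 3 with multivariate regions. Section 4 is about M-depths, Section 5 draws consequences for other procedures, and Section 6 concludes. The algorithm is in Appendix A and the proofs are in Appendix B.

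## 2. Univariate central intervals

A *sample* is a random variable or vector that is uniform on a finite list, with repetitions allowed. We identify $\boldsymbol w\in\mathbb R^n$ with the sample of its entries. Throughout, $N$ and $N'$ are standard normal and independent of each other and of all other variables. A variable is *smoothed* if it is distributed as $Y+\sigma N$ with $\mathrm EY^2<\infty$ and $\sigma>0$.

We write $Z\le_{cx}Z'$ if $\mathrm E\phi(Z)\le\mathrm E\phi(Z')$ for all convex $\phi$. For variables with equal means, this is equivalent to $\mathrm E(Z-x)_+\le\mathrm E(Z'-x)_+$ for all $x$, and to the existence of a coupling with $\mathrm E(Z'\mid Z)=Z$, see [22]. Let $\Lambda_{\boldsymbol w}(k)$ be the sum of the $k$ largest entries of $\boldsymbol w$. For $\boldsymbol w,\boldsymbol z\in\mathbb R^n$ with equal sums, see [21],

$$\boldsymbol w\le_{cx}\boldsymbol z\iff\Lambda_{\boldsymbol w}\le\Lambda_{\boldsymbol z}\iff\boldsymbol w=P\boldsymbol z\ \text{ for a doubly stochastic matrix }P.\tag{1}$$

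An *endpoint functional* is a real-valued function $\rho$ of the distribution of a random variable, defined at least on samples, such that $\rho(aZ+b)=a\rho(Z)+b$ for $a\ge0$ and $b\in\mathbb R$. Its central interval is

$$I_\rho(Z)=[-\rho(-Z),\rho(Z)].$$

### 2.1. Properties of endpoint functionals

Each result below says which of the following properties it needs.

(i) *Monotonicity:* $\rho(Z)\le\rho(Z')$ for all samples $Z\le_{cx}Z'$.

(ii) *Computability:* on rational samples, $\rho$ can be evaluated with error at most $\delta$ in time polynomial in the input length and $1/\delta$.

(iii) *Regularity:* $\rho$ is defined on all square integrable variables, and $\rho(Z_k)\to\rho(Z)$ whenever $Z$ is smoothed, $Z_k\to Z$ in distribution, and $\sup_k\mathrm EZ_k^2<\infty$.

(iv) *Continuity at samples:* $\rho(Z+\sigma N)\to\rho(Z)$ as $\sigma\downarrow0$, for every sample $Z$.

(v) *Nondegeneracy:* $\rho(N)>0$.

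Smoothed variables have positive continuous densities. Hence quantiles are regular, and so is $\operatorname{med}+c\operatorname{MAD}$, where MAD is the median absolute deviation. Every functional that is continuous in the Wasserstein distance $W_1$ satisfies (iii) and (iv). This covers expectiles and weighted averages of quantiles with a bounded weight function.

## 3. Central regions

The central region of a $d$-dimensional random vector $\boldsymbol X$ is

$$D_\rho(\boldsymbol X)=\bigcap_{\boldsymbol u\in\mathbb R^d}\{\boldsymbol x\in\mathbb R^d:\langle\boldsymbol x,\boldsymbol u\rangle\le\rho(\langle\boldsymbol X,\boldsymbol u\rangle)\}.\tag{2}$$

Suppose that an affine invariant depth has the projection property $D(\boldsymbol y;\boldsymbol X)=\inf_{\boldsymbol u\ne\boldsymbol 0}D(\langle\boldsymbol y,\boldsymbol u\rangle;\langle\boldsymbol X,\boldsymbol u\rangle)$, and that its univariate regions of level $\alpha$ are nonempty compact intervals. Their right endpoint is then an endpoint functional, and (2) is the set of points of depth at least $\alpha$. The $(1-\alpha)$-expectile gives the expectile regions.

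### 3.1. Regions that grow with the linear convex order

The linear convex order compares two random vectors by comparing all their univariate projections in the convex order. If $\rho$ is subadditive, then $\boldsymbol u\mapsto\rho(\langle\boldsymbol X,\boldsymbol u\rangle)$ is the support function of (2), which is the strong projection property.

**Proposition 1.** *For an endpoint functional on samples, the following are equivalent:*

(i) *$\rho$ is monotone;*

(ii) *in every dimension, the sample regions $D_\rho$ increase with the linear convex order;*

(iii) *$\rho$ is a pointwise infimum of subadditive endpoint functionals.*

The proof is in Appendix B.1. The equivalence of (i) and (iii) is an analogue of the representation of consistent risk measures by Mao and Wang [20].

### 3.2. Computation of monotone regions

From now on, $\boldsymbol X$ is uniform on rational points $\boldsymbol x_1,\dots,\boldsymbol x_n$ that affinely span $\mathbb R^d$, with mean $\bar{\boldsymbol x}$, and $\boldsymbol y$ is a rational point. Both $n$ and $d$ vary, and running times refer to the bit length of the input. Accuracy is measured in the Mahalanobis norm,

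$$\|\boldsymbol x\|_{\boldsymbol X}=\sup_{\boldsymbol u\neq\boldsymbol 0}\frac{\langle\boldsymbol x,\boldsymbol u\rangle}{\operatorname{sd}\langle\boldsymbol X,\boldsymbol u\rangle},\qquad B_\varepsilon(\boldsymbol y)=\{\boldsymbol x:\|\boldsymbol x-\boldsymbol y\|_{\boldsymbol X}\le\varepsilon(1+\|\boldsymbol y-\bar{\boldsymbol x}\|_{\boldsymbol X})\}.$$

For $0<\varepsilon<1$, the problem $\mathrm{Mem}(\rho,\varepsilon)$ is to answer *inside* if $B_\varepsilon(\boldsymbol y)\subseteq D_\rho(\boldsymbol X)$ and *outside* if $B_\varepsilon(\boldsymbol y)\cap D_\rho(\boldsymbol X)=\emptyset$. In all other cases either answer is allowed.

A monotone $\rho$ other than the mean is positive on nonzero centred samples, see (6). We may then define the outlyingness

$$O_\rho(\boldsymbol y;\boldsymbol X)=\sup_{\boldsymbol u\ne\boldsymbol 0}\frac{\langle\boldsymbol y-\bar{\boldsymbol x},\boldsymbol u\rangle}{\rho(\langle\boldsymbol X-\bar{\boldsymbol x},\boldsymbol u\rangle)}.\tag{3}$$

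It is the least factor by which the region must be dilated from the mean in order to reach $\boldsymbol y$. For instance, the BExPlot of [6] flags the points with $O_\rho>4$, where $\rho$ is the $0.85$-expectile.

**Theorem 1.** *Let $\rho$ be monotone and computable. Then $\mathrm{Mem}(\rho,\varepsilon)$ is solvable in polynomial time for every fixed $\varepsilon$. If $\rho$ is not the mean on samples, the algorithm in Appendix A solves $n^{O(1/\varepsilon)}$ linear programs of polynomial size and returns a number $\widehat O$ with $\widehat O\le O_\rho(\boldsymbol y;\boldsymbol X)\le(1+\varepsilon)\widehat O$.*

The proof is in Appendix B.2. Since $\rho$ need not be subadditive, (3) need not be a convex problem. The algorithm guesses the partial sums of the ordered optimal projection, a device that Chakrabarty and Swamy [7] used for symmetric norms.

### 3.3. Hardness of nonmonotone regions

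**Theorem 2.** *Let $\rho$ be regular and nondegenerate. Suppose that*

$$\rho(Z+\tau N)>\rho(Z'+\tau N)\tag{4}$$

*for some $\tau>0$ and some finitely supported $Z\le_{cx}Z'$. Then $\mathrm{Mem}(\rho,\varepsilon)$ is NP-hard for some $\varepsilon>0$.*

The proof is in Appendices B.3 to B.5. We spread out a distribution until an interior point of its central interval first reaches the boundary. Among the spreads that achieve this, we select one whose random amplitude has the smallest mean. We then build a dataset from a Boolean formula. If the formula is satisfiable, some projection reproduces the selected spread. If it is far from satisfiable, every projection has a smaller mean amplitude and stays away from the boundary.

If $\rho$ is continuous at samples, a failure of monotonicity implies (4) for small $\tau$. The two theorems therefore combine as follows.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\rho$ be computable, regular, continuous at samples and nondegenerate. Then $\mathrm{Mem}(\rho,\varepsilon)$ is solvable in polynomial time for every fixed $\varepsilon$ if and only if the sample regions $D_\rho$ increase with the linear convex order.*

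**Remark 1.** Nondegeneracy cannot be dropped. The mean of the middle half of a distribution has the other three properties and is not monotone. Since it satisfies $\rho(-Z)=-\rho(Z)$, its regions contain at most one point, and *outside* is always an allowed answer.

## 4. The expectile depth among the M-depths

For $p>1$, the halfspace M-depth with loss $|t|^p$ is, see [8, Th. 4.4],

$$\mathrm{MD}_p(\boldsymbol y;\boldsymbol X)=\inf_{\boldsymbol u\ne\boldsymbol 0}\frac{\mathrm E\langle\boldsymbol X-\boldsymbol y,\boldsymbol u\rangle_-^{p-1}}{\mathrm E|\langle\boldsymbol X-\boldsymbol y,\boldsymbol u\rangle|^{p-1}}.\tag{5}$$

For $p=1$ the ratio is read as $\Pr(\langle\boldsymbol X-\boldsymbol y,\boldsymbol u\rangle\le0)$, which gives the halfspace depth. For $p=2$ we obtain the expectile depth. The projection depth [25] is

$$\mathrm{PD}(\boldsymbol y;\boldsymbol X)=\inf_{\boldsymbol u\ne\boldsymbol 0}\left(1+\frac{|\operatorname{med}\langle\boldsymbol X-\boldsymbol y,\boldsymbol u\rangle|}{\operatorname{MAD}\langle\boldsymbol X,\boldsymbol u\rangle}\right)^{-1}.$$

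**Theorem 3.** *Let $0<\varepsilon<1/4$.*

(i) *The expectile depth is computable exactly in polynomial time, because*
$$\mathrm{MD}_2(\boldsymbol y;\boldsymbol X)=\max\Big\{\alpha\ge0:\ \sum_iw_i(\boldsymbol x_i-\boldsymbol y)=\boldsymbol 0\ \text{ for some }\boldsymbol w\text{ with }\alpha\le w_i\le1-\alpha\text{ for all }i\Big\}.$$

(ii) *For every $p\ge1$ with $p\ne2$, it is NP-hard to distinguish $\mathrm{MD}_p(\bar{\boldsymbol x};\boldsymbol X)\le\varepsilon$ from $\mathrm{MD}_p(\bar{\boldsymbol x};\boldsymbol X)\ge1/2-\varepsilon$.*

(iii) *It is NP-hard to distinguish $\mathrm{PD}(\bar{\boldsymbol x};\boldsymbol X)\le\varepsilon$ from $\mathrm{PD}(\bar{\boldsymbol x};\boldsymbol X)\ge1-\varepsilon$.*

The proof is in Appendix B.6. Part (i) is a form of the known dual representation of expectiles [3], and the case $p=1$ of (ii) is essentially contained in [14,15].

For $p>1$ the depth (5) lies in $[0,1/2]$. Thus, if $p\neq2$ and $\mathrm P\neq\mathrm{NP}$, no polynomial-time algorithm has a smaller worst-case error than the constant answer $1/4$. This holds however close $p$ is to $2$.

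## 5. Robust regions, weighted means and regression

Bounded sensitivity to contamination is enough to make a regular, nondegenerate region hard.

**Corollary 2.** *Let $\rho$ be regular and nondegenerate. Suppose that, for some $0<\kappa<1$, it is bounded above on the mixtures $(1-\kappa)\mathcal N(0,1)+\kappa\mathcal N(m,1)$, $m>0$. Then $\mathrm{Mem}(\rho,\varepsilon)$ is NP-hard for some $\varepsilon>0$.*

To see this, let $Z'$ equal $m$ with probability $\kappa$ and $0$ otherwise, and let $Z=\kappa m$. Then $\rho(Z+N)=\kappa m+\rho(N)$ is unbounded while $\rho(Z'+N)$ is bounded above, so (4) holds for large $m$.

The next result singles out the weighted-mean regions of Dyckerhoff and Mosler [12], whose weights are nondecreasing.

**Corollary 3.** *Let $\rho(Z)=\int_0^1F_Z^{-1}(t)\varphi(t)\,\mathrm dt$, where $\varphi$ is a bounded probability density and $\rho(N)>0$. Unless $\varphi$ agrees almost everywhere with a nondecreasing function, $\mathrm{Mem}(\rho,\varepsilon)$ is NP-hard for some $\varepsilon>0$.*

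Indeed, $\varphi$ is the almost everywhere limit of its averages over dyadic intervals, so these averages decrease between two adjacent intervals of some length $1/n$. In a sample of $n$ distinct values, move the two corresponding order statistics apart by the same small amount. This increases the sample in the convex order and decreases $\rho$. Continuity in $W_1$ now gives (4).

**Remark 2.** Let $s\ge0$ be a dispersion measure such that $\rho=\mathrm E+s$ satisfies the hypotheses of Theorem 2. For $\boldsymbol y\ne\bar{\boldsymbol x}$, the infimum of $s(\langle\boldsymbol X,\boldsymbol u\rangle)$ subject to $\langle\boldsymbol y-\bar{\boldsymbol x},\boldsymbol u\rangle=1$ is at least $1+\varepsilon$ in the case *inside* and less than $1-\varepsilon$ in the case *outside*. Parametrizing the constraint turns this into the minimization of the residual dispersion in a linear regression. That minimum is therefore NP-hard to approximate within some constant factor greater than one.

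## 6. Highlights and conclusions

Under the hypotheses of Corollary 1, the feasibility of a central region in high dimensions is settled by a univariate question: can a mean-preserving spread move an endpoint of the central interval inwards? Among the M-depths with power loss, the expectile depth is exactly computable, and all others are NP-hard to approximate in the strongest additive sense.

The lower bounds concern worst-case data of growing dimension, so they are compatible with the fast bivariate algorithms of [6]. The exponent in Theorem 1 is large, and its purpose is classification rather than practical computation. Nothing is claimed about depths without the projection property.

## Appendix A. Algorithm for the outlyingness of a point

- *Input:* Data $\boldsymbol x_1,\dots,\boldsymbol x_n$, a point $\boldsymbol y$, and a rational $0<\varepsilon<1$.
- *Output:* The number $\widehat O$ of Theorem 1.

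Step 1. Set $\beta=1+\varepsilon/8$, $J=\lceil\log_\beta n\rceil$, and $i(k)=\lfloor\log_\beta(k/(n-k))\rfloor$ for $0<k<n$.

Step 2. Run Steps 3 to 5 for each integer sequence $(a_i)_{-J\le i\le J}$ with $a_0=0$ and $|a_{i+1}-a_i|\le1$.

Step 3. Let $\Lambda$ be the least concave majorant on $\{0,\dots,n\}$ of the function that is $\beta^{a_{i(k)}}$ for $0<k<n$ and zero at both ends. Set $z_k=\Lambda(k)-\Lambda(k-1)$, so that $\boldsymbol z$ is centred and $\Lambda_{\boldsymbol z}=\Lambda$.

Step 4. Compute the maximum $h_{\boldsymbol z}$ of $\langle\boldsymbol y-\bar{\boldsymbol x},\boldsymbol u\rangle$ over all $\boldsymbol u$ and doubly stochastic $P$ with $(\langle\boldsymbol x_i-\bar{\boldsymbol x},\boldsymbol u\rangle)_{i\le n}=P\boldsymbol z$.

Step 5. Compute a rational $r_{\boldsymbol z}\in[\rho(\boldsymbol z),\beta\rho(\boldsymbol z)]$.

Step 6. Return the largest of the ratios $h_{\boldsymbol z}/r_{\boldsymbol z}$.

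## Appendix B. Mathematical proofs

### B.1. Proof of Proposition 1

By (2), (i) implies (ii). Conversely, (ii) with $d=1$ gives $\mathrm EZ\in I_\rho(Z)$, so the intervals are nonempty and their inclusion gives (i).

A subadditive endpoint functional is convex and permutation invariant on each $\mathbb R^n$. It is monotone by (1), because doubly stochastic matrices are mixtures of permutation matrices. Hence (iii) implies (i).

Assume (i). For a nonzero centred sample $Q$ we have $\rho(Q)\ge0$. Put

$$\rho_Q(Z)=\mathrm EZ+\rho(Q)\min\{\lambda\ge0:Z-\mathrm EZ\le_{cx}\lambda Q\},$$

which is finite by (1). If $Z_1\le_{cx}\lambda_1Q$ and $Z_2\le_{cx}\lambda_2Q$, convexity gives $Z_1+Z_2\le_{cx}(\lambda_1+\lambda_2)Q$, so $\rho_Q$ is subadditive. Finally $\rho_Q(Z)\ge\rho(Z)$, with equality if $Z$ is constant or $Q=Z-\mathrm EZ$. □

### B.2. Proof of Theorem 1

Let $R$ be a symmetric random sign, and let $\boldsymbol w\in\mathbb R^n$ be centred and nonzero. A centred variable in $[a,b]$ is dominated in the convex order by the centred variable on $\{a,b\}$. The means of the positive and of the nonpositive entries of $\boldsymbol w$ both have modulus at least $\|\boldsymbol w\|_\infty/n$. Hence $\|\boldsymbol w\|_\infty R/n\le_{cx}\boldsymbol w\le_{cx}\|\boldsymbol w\|_\infty R$, and

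$$\rho(R)\|\boldsymbol w\|_\infty/n\le\rho(\boldsymbol w)\le\rho(R)\|\boldsymbol w\|_\infty.\tag{6}$$

Monotonicity gives $\rho(R)\ge0$. If $\rho(R)=0$, then $\rho$ is the mean and we may always answer *outside*. Otherwise, (6) shows that Step 5 only needs $\rho(\boldsymbol z/\|\boldsymbol z\|_\infty)$ up to an error of order $\varepsilon/n$. Step 2 lists $3^{2J}=n^{O(1/\varepsilon)}$ sequences.

Write $\boldsymbol w(\boldsymbol u)=(\langle\boldsymbol x_i-\bar{\boldsymbol x},\boldsymbol u\rangle)_{i\le n}$. The program in Step 4 is feasible at $\boldsymbol u=\boldsymbol 0$, and it is bounded because $\boldsymbol w(\cdot)$ is injective. Every feasible $\boldsymbol u$ has $\rho(\boldsymbol w(\boldsymbol u))\le\rho(\boldsymbol z)$, so $0\le\widehat O\le O_\rho$.

For the reverse bound, fix $\boldsymbol u\ne\boldsymbol 0$ and put $\boldsymbol w=\boldsymbol w(\boldsymbol u)$. The function $\Lambda_{\boldsymbol w}$ is concave, zero at $0$ and $n$, and positive in between. For $0<k<k'<n$, therefore,

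$$\frac{n-k'}{n-k}\le\frac{\Lambda_{\boldsymbol w}(k')}{\Lambda_{\boldsymbol w}(k)}\le\frac{k'}k.$$

Thus $\log_\beta\Lambda_{\boldsymbol w}(k)=\psi(\log_\beta(k/(n-k)))$ for some $1$-Lipschitz function $\psi$ on $\mathbb R$. The sequence $a_i=\lfloor\psi(i)\rfloor-\lfloor\psi(0)\rfloor$ occurs in Step 2. With $\lambda=\beta^{\lfloor\psi(0)\rfloor+2}$, it satisfies

$$\Lambda_{\boldsymbol w}(k)\le\lambda\beta^{a_{i(k)}}\le\beta^3\Lambda_{\boldsymbol w}(k).$$

Taking concave majorants gives $\boldsymbol w\le_{cx}\lambda\boldsymbol z\le_{cx}\beta^3\boldsymbol w$. So $\boldsymbol u/\lambda$ is feasible in Step 4, and $\lambda r_{\boldsymbol z}\le\beta^4\rho(\boldsymbol w)$. It follows that $O_\rho\le\beta^4\widehat O\le(1+\varepsilon)\widehat O$.

In the case *inside*, $\widehat O\le O_\rho\le1$. In the case *outside*, the point $\bar{\boldsymbol x}+(1-\varepsilon)(\boldsymbol y-\bar{\boldsymbol x})$ is not in the region, so $O_\rho>1/(1-\varepsilon)$ and $\widehat O>1$. □

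### B.3. Three auxiliary lemmas

We use the PCP theorem [2] in the following form. There is $\gamma>0$ such that, for 3-CNF formulas with three distinct variables per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

For $f=(f_v)_{v\in\mathcal V}$ with blocks $f_v\in\mathbb R^L$, and $v$ uniform on the finite set $\mathcal V$, put

$$\|f\|_{r,2}=(\mathrm E\|f_v\|_2^r)^{1/r},\qquad\|f\|_{r,\infty}=(\mathrm E\|f_v\|_\infty^r)^{1/r}.$$

**Lemma 1.** *For $r\ge2$ and $\eta>0$ there is $L$ with the following property. Given a rational basis of a nonzero subspace $H\subseteq(\mathbb R^L)^{\mathcal V}$, where $|\mathcal V|$ is a perfect square, it is NP-hard to distinguish between:*

(Yes) *for some $f\in H$, every block $f_v$ is a standard basis vector;*

(No) *$\|f\|_{r,\infty}\le\eta\|f\|_{r,2}$ for all $f\in H$.*

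The subspace is of the type that Guruswami et al. [16] and Briët et al. [5] built from Khot's smooth label cover [19]. We also need to control vectors concentrated on very few blocks, for which we adapt the operator argument of Dinur and Steurer [9].

**Proof.** *One clause.* Let $c$ be a uniform clause. Its *labels* are its seven satisfying assignments. Draw a *question* $\omega$, which is a dummy symbol with probability $1/2$ and otherwise a uniform variable of $c$. Each label $a$ determines an *answer* $b$: the value of that variable, or a single dummy answer. For a function $h$ of clauses and labels, define

$$(Gh)(\omega,b)=\mathrm E\Big[\sum_{a\text{ answering }b}h(c,a)\,\Big|\,\omega\Big],\qquad(Th)(c)=\sum_ah(c,a).$$

Let $\|\cdot\|$ be the $L^r$ norm for the distribution of clauses or questions and the counting measure on labels or answers. Suppose that every assignment violates a fraction $\gamma$ of the clauses. We claim that, for some $\lambda=\lambda(r,\gamma)<1$,

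$$\|Gh\|\le\lambda\|Th\|\quad\text{for all }h\ge0.\tag{7}$$

Let $w=Th$, normalize $\mathrm Ew^r=1$, and put $e=\mathrm E|w-1|$. Since $\mathrm Ew^2\le1$, we have $e^2\le2-2\mathrm Ew$, and so $(\mathrm Ew)^r\le1-e^2/2$.

Now condition on $\omega$ being a variable. Put $W=\mathrm E(w\mid\omega)$ and $M=\max_b(Gh)(\omega,b)$. The maximizing answers form an assignment, and every label of a clause that it violates disagrees with it in some variable. Hence $\mathrm E(W-M)\ge(\gamma-e)/3$. Moreover,

$$\sum_b(Gh)(\omega,b)^r\le W^r-(W-M)W^{r-1}\le W^r-2^{1-r}(W-M-|W-1|),$$

where the last step follows by considering $W\ge1/2$ and $W<1/2$ separately. Since $\mathrm EW^r\le1$ and $\mathrm E|W-1|\le e$, we obtain

$$\|Gh\|^r\le\tfrac12(1-e^2/2)+\tfrac12\big(1-2^{1-r}(\gamma-4e)_+/3\big).$$

This is bounded away from $1$ uniformly in $e$, which proves (7).

*The subspace.* Fix integers $\ell\le k$ with $k$ even. Let $\mathcal V$ be the set of $k$-tuples $v=(c_1,\dots,c_k)$ of clauses, each with its $L=7^k$ tuples of labels. Choose a uniform $\ell$-subset $J$ of the positions and, independently for each $i\in J$, a question $\omega_i$ for $c_i$. Put $\Omega=(J,(\omega_i)_{i\in J},(c_i)_{i\notin J})$.

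Let $\pi=\pi_{v,\Omega}$ replace labels by answers at the positions in $J$ and keep the other labels. For $x\in\mathbb R^L$, let $\pi x$ be the vector of sums of $x$ over the fibres of $\pi$. Define

$$H=\{f:\pi_{v,\Omega}f_v\text{ depends only on }\Omega\}.$$

A basis is computable in polynomial time. The space is nonzero: give weight $1/2$ to two complementary satisfying assignments of each clause and take tensor products. An assignment that satisfies the whole formula gives a vector as in (Yes).

*The case* (No). Assume (7). The conditional expectation $\mathrm E(\pi h_v\mid\Omega)$ is obtained by applying $G$ at the positions in $J$ and the identity elsewhere. For $h\ge0$, replace these operators by $T$, one position at a time. All of them preserve nonnegativity, so each replacement gains a factor $\lambda$ by (7), or uses the trivial bound $\|h\|\le\|Th\|$. Therefore

$$\big(\mathrm E\|\mathrm E(\pi h_v\mid\Omega)\|_\infty^r\big)^{1/r}\le\lambda^\ell(\mathrm E\|h_v\|_1^r)^{1/r}.\tag{8}$$

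The same bound holds for signed $h$, by passing to $|h|$.

The fibres of $\pi$ have at most $t=7^\ell$ elements. Given $v$, two distinct tuples of labels share a fibre with probability at most $\ell/k$. For $x\neq0$ and $\theta>0$, at most $\theta^{-2}$ entries have modulus at least $\theta\|x\|_2$. If $\pi$ separates these entries, then $\|\pi x\|_\infty$ and $\|x\|_\infty$ differ by at most $t\theta\|x\|_2$. In all cases they differ by at most $\sqrt t\,\|x\|_2$. Hence, given $v$,

$$\big(\mathrm E\big|\|\pi x\|_\infty-\|x\|_\infty\big|^r\big)^{1/r}\le\kappa\|x\|_2,\qquad\kappa=t\theta+\sqrt t\,\big(\ell\theta^{-4}/k\big)^{1/r}.\tag{9}$$

Take $f\in H$ and write $f=f'+f''$, where $f'_v$ keeps the entries of modulus at least $\delta\|f_v\|_2$. Then $\|f'_v\|_1\le\|f_v\|_2/\delta$ and $\|f''_v\|_\infty\le\delta\|f_v\|_2$. By the definition of $H$,

$$\pi f_v=\mathrm E(\pi f'_v\mid\Omega)+\mathrm E(\pi f''_v\mid\Omega).$$

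Apply (9) to the left side, (8) to the first term, and Jensen's inequality followed by (9) to the second. This gives

$$\|f\|_{r,\infty}\le(\lambda^\ell/\delta+\delta+2\kappa)\|f\|_{r,2}.$$

Choosing $\delta$, $\ell$, $\theta$ and $k$ in this order makes the factor smaller than $\eta$. □

**Lemma 2.** *Fix $j\ge2$. In time polynomial in $m$ one can construct a centred rational sample $\boldsymbol g$ in $\mathbb R^m$ such that, for every unit vector $\boldsymbol a$, the first $j$ moments of $\langle\boldsymbol g,\boldsymbol a\rangle$ are within $1/j$ of those of $N$.*

**Proof.** Fix a centred list of $2^b$ rationals whose cumulants $\kappa_2,\dots,\kappa_j$ are sufficiently close to those of $N$. We use the standard construction of $j$-wise independent variables [17]. Take the smallest field of characteristic two with at least $\max\{m,2^b\}$ elements, and evaluate a uniform polynomial of degree less than $j$ at $m$ distinct points. Let the first $b$ bits of each value select an entry of the list. The resulting sample $\boldsymbol g$ has size $O(m^j)$.

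For $2\le i\le j$, the $i$th cumulant of $\langle\boldsymbol g,\boldsymbol a\rangle$ is $\kappa_i\sum_la_l^i$. The sum equals $1$ for $i=2$ and has modulus at most $1$ for $i>2$. Moments are polynomials in cumulants, so the claim follows. □

Given an instance of Lemma 1, apply Lemma 2 with $m=L|\mathcal V|$ and put $\Gamma_f^{(j)}=|\mathcal V|^{-1/2}\langle\boldsymbol g,f\rangle$, with $\boldsymbol g$ independent of all other variables. This is linear in $f$ with rational coefficients. By the method of moments, $\Gamma^{(j)}_{f^j}\to N$ in distribution, with second moments tending to $1$, along any sequence of instances and vectors $f^j$ with $\|f^j\|_{2,2}=1$.

**Lemma 3.** *Let $\xi_1,\xi_2,\dots$ be independent copies of a centred, finitely supported variable with variance $\sigma^2>0$. Let $\phi(z)=c_1z_+^q+c_2z_-^q$ with $q>0$. For every $\kappa>0$ there is $C$ such that, for all $L$ and all $\boldsymbol a\in\mathbb R^L$,*

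$$\Big|\mathrm E\phi\Big(\sum_ia_i\xi_i\Big)-\|\boldsymbol a\|_2^q\,\mathrm E\phi(\sigma N)\Big|\le\kappa\|\boldsymbol a\|_2^q+C\|\boldsymbol a\|_\infty^q.$$

**Proof.** Assume $\|\boldsymbol a\|_2=1$. By Hoeffding's inequality, the sums have uniformly bounded moments of every order. So the left side is at most a constant $C_0$. By Lindeberg's theorem it is at most $\kappa$ whenever $\|\boldsymbol a\|_\infty\le\delta$, for some $\delta>0$. Take $C=C_0\delta^{-q}$. □

### B.4. The reduction for one symmetric spread

**Lemma 4.** *Let $\rho$ be regular and nondegenerate, let $(Z,W)$ be finitely supported and distributed as $(Z,-W)$, and let $\tau>0$. Suppose that $\rho(Z+\sigma N)>0$ and $\rho(-Z+\sigma N)>0$ for all $\sigma\ge\tau$, but $\rho(Z+W+\sigma_0N)\le0$ for some $\sigma_0>\tau$. Then $\mathrm{Mem}(\rho,\varepsilon)$ is NP-hard for some $\varepsilon>0$.*

**Proof.** *Step 1: an extremal spread.* Let $\mathcal K$ be the set of pairs $(t,S)$, where $t\in[-1,1]$ and $S$ stands for the distribution of a nonnegative variable with $\mathrm ES^2\le1$. With the weak topology, $\mathcal K$ is compact and $\mathrm ES$ is continuous on it. Write $\bar t=\sqrt{1-t^2}$, take $S$ independent of $(Z,W)$, and define for $\theta\ge0$

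$$F_\theta(t,S)=\rho\big(t(Z+\tau N')+\bar t(\theta SW+N)\big).$$

The argument of $\rho$ is always smoothed, so $F$ is jointly continuous in $(\theta,t,S)$ by regularity.

If $\theta\,\bar t\,\mathrm ES=0$, the argument is distributed as $N$ or as a positive multiple of $\pm Z+\sigma N$ with $\sigma\ge\tau$. In that case $F_\theta(t,S)>0$. On the other hand, $F_\theta(t,1)\le0$ when $\bar t/t=(\sigma_0^2-\tau^2)^{1/2}$ and $\theta=t/\bar t$. By continuity we can therefore fix $\theta>0$ with $\min_{\mathcal K}F_\theta=0$.

Among the zeros of $F_\theta$, choose $(t_*,S_*)$ with the smallest mean $\mathrm ES_*$. Then $\bar t_*>0$ and $\mathrm ES_*>0$. The compact set where $\mathrm ES\le0.9\,\mathrm ES_*$ contains no zero, so

$$c=\bar t_*\min\{F_\theta(t,S):(t,S)\in\mathcal K,\ \mathrm ES\le0.9\,\mathrm ES_*\}>0.$$

Put $U=t_*(Z+\tau N')$ and $V=\bar t_*\theta S_*W$.

*Step 2: ideal projections.* Take an instance $H$ of Lemma 1 with $r=2$. Let $v$ and $\boldsymbol R$ be uniform on $\mathcal V$ and $\{-1,1\}^L$, independent of each other and of the variables above. For $f\in H$ put

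$$\zeta_f=\langle f_v,\boldsymbol R\rangle,\qquad s(f)=\mathrm E\sum_if_v(i).$$

Call $f$ *normalized* if $\|f\|_{2,2}=1$. In that case $\mathrm E\zeta_f^2=1$ and $|s(f)|\le\sqrt L$. Since $\mathrm E|N|<0.8$, Lemma 3 with $\phi(z)=|z|$ lets us fix $\eta$, and hence $L$, so that $\mathrm E|\zeta_f|\le0.9$ for all normalized $f$ in case (No).

For normalized $f$, let

$$Y_f=s(f)U+\zeta_fV+\bar t_*N.$$

The sign of $\zeta_f$ can be absorbed in $W$. With $\mu=(s(f)^2t_*^2+\bar t_*^2)^{1/2}\ge\bar t_*$, we get

$$\rho(Y_f)=\mu\,F_\theta\big(s(f)t_*/\mu,\ |\zeta_f|S_*\big),$$

and the pair on the right belongs to $\mathcal K$. The vector in case (Yes) is normalized and has $s(f)=|\zeta_f|=1$, so $\rho(Y_f)=0$. In case (No), $\mathrm E|\zeta_f|S_*\le0.9\,\mathrm ES_*$, so $\rho(Y_f)\ge c$ for every normalized $f$.

*Step 3: a finite dataset.* Choose rationals $b_j\to\bar t_*$, and rational samples $(U_j,V_j)$ that converge to $(U,V)$ in distribution with bounded second moments. Take them independent of the other variables and put

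$$Y_f^{(j)}=s(f)U_j+\zeta_fV_j+b_j\Gamma_f^{(j)}.$$

We claim that $\rho(Y_f^{(j)})-\rho(Y_f)\to0$, uniformly over all instances and all normalized $f$. Any sequence of instances and normalized vectors $f^j$ has a subsequence along which $s(f^j)\to s$ and $\zeta_{f^j}\to\zeta$ in distribution. Along it, both $Y^{(j)}_{f^j}$ and $Y_{f^j}$ have bounded second moments and converge in distribution to the smoothed variable $sU+\zeta V+\bar t_*N$. Regularity proves the claim.

Fix a rational $\delta$ with $0<\delta\sqrt L\le c/2$. Fix $j$ so large that, for all normalized $f$, the difference above has modulus at most $\delta/2$ and $\operatorname{sd}Y_f^{(j)}\ge\bar t_*/2$. These choices do not depend on the instance, so their finite description can be built into the reduction.

Let $\boldsymbol u\in\mathbb R^d$ be the coordinates of $f$ in the basis of $H$. The variable $Y_f^{(j)}$ is linear in $f$ and is defined on a uniform probability space of polynomial size. We can therefore compute a rational sample $\boldsymbol X$ and a rational point $\boldsymbol y$ with

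$$\langle\boldsymbol X,\boldsymbol u\rangle=Y_f^{(j)},\qquad\langle\boldsymbol y,\boldsymbol u\rangle=\delta s(f).$$

The sample affinely spans $\mathbb R^d$, since all its projections with $\boldsymbol u\neq\boldsymbol 0$ have positive variance. By Step 2, the quantity $\rho(\langle\boldsymbol X,\boldsymbol u\rangle)-\langle\boldsymbol y,\boldsymbol u\rangle$ is at most $-\delta/2$ for some normalized $f$ in case (Yes). In case (No), it is at least $c-\delta/2-c/2\ge\delta/2$ for all normalized $f$.

For normalized $f$, a constant $A$ that does not depend on the instance bounds $\operatorname{sd}\langle\boldsymbol X,\boldsymbol u\rangle$, its reciprocal, and $|\langle\boldsymbol y-\bar{\boldsymbol x},\boldsymbol u\rangle|$. Hence $|\langle\boldsymbol x-\boldsymbol y,\boldsymbol u\rangle|\le\varepsilon(1+A^2)A$ for $\boldsymbol x\in B_\varepsilon(\boldsymbol y)$. Choose $\varepsilon$ so that this is less than $\delta/2$. Then $B_\varepsilon(\boldsymbol y)$ misses $D_\rho(\boldsymbol X)$ in case (Yes) and is contained in it in case (No). □

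### B.5. Proof of Theorem 2

Suppose that there is no $\varepsilon$ for which $\mathrm{Mem}(\rho,\varepsilon)$ is NP-hard. We show that (4) is impossible. All variables denoted by $Z$, with or without indices or primes, are finitely supported.

*Step 1: from symmetric spreads to the convex order.* For $\tau>0$, call $y\in\mathbb R$ *$\tau$-interior for $Z$* if it is interior to $I_\rho(Z+\sigma N)$ for every $\sigma>\tau$. If $(Z,W)$ is finitely supported and distributed as $(Z,-W)$, such a point is also $\tau$-interior for $Z+W$. Indeed, if this failed at some $\sigma_0>\tau$, Lemma 4 would apply to $Z-y$ or to $y-Z$, with any number in $(\tau,\sigma_0)$ in place of $\tau$.

Let $Z\le_{cx}Z'$ and take a martingale coupling. A finitely supported distribution is a finite mixture of distributions with the same mean and at most two atoms. So there is a finitely supported triple $A\le Z\le B$ given which $Z'$ takes values in $\{A,B\}$ and has mean $Z$. With independent symmetric signs $R_k$, define

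$$Z_0=Z,\qquad Z_{k+1}=Z_k+R_k\min\{Z_k-A,\,B-Z_k\}.$$

Each step is a symmetric spread, and it lands in $\{A,B\}$ with conditional probability at least $1/2$. The bounded martingale $Z_k$ thus converges in distribution to $Z'$. By regularity,

$$\text{if }y\text{ is }\tau\text{-interior for }Z\text{ and }Z\le_{cx}Z',\text{ then }\rho(Z'+\sigma N)\ge y\text{ for all }\sigma\ge\tau.\tag{10}$$

*Step 2: a lower envelope.* By translation equivariance, we may consider centred variables only. The point $\tau\rho(N)$ is $\tau$-interior for the constant $0$. Hence (10) gives $\rho(Z+\tau N)\ge\tau\rho(N)>0$ for all centred $Z$ and all $\tau>0$. It follows that

$$m(Z,\tau)=\min_{\sigma\ge\tau}\rho(Z+\sigma N)$$

is attained and positive. It also follows that the left endpoint of $I_\rho(Z+\sigma N)$ is negative. So every $0\le y<m(Z,\tau)$ is $\tau$-interior for $Z$, and (10) yields

$$\rho(Z'+\sigma N)\ge m(Z,\tau)\quad\text{whenever }Z\le_{cx}Z'\text{ and }\sigma\ge\tau.\tag{11}$$

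*Step 3: the minimum is attained at $\tau$.* Suppose that it is attained at some $\sigma>\tau$. Fix $\tau_1\in(\tau,\sigma)$ and put $\sigma_1=(\sigma^2-\tau_1^2)^{1/2}$. The function

$$x\mapsto\mathrm E(Z+\sigma_1N'-x)_+-\mathrm E(Z-x)_+$$

is continuous and positive. It is therefore at least some $2\kappa>0$ for $|x|\le2\max|Z|$.

Choose $1<\lambda<\min\{2,\tau_1/\tau\}$ with $(\lambda-1)\mathrm E|Z|\le\kappa$. Let $N_k$ be centred, finitely valued functions of $N'$ that converge to $N'$ in $L^2$. As soon as $\sigma_1\mathrm E|N_k-N'|\le\kappa$, we have

$$\mathrm E(\lambda Z-x)_+\le\mathrm E(Z+\sigma_1N_k-x)_+$$

for $|x|\le2\max|Z|$. For all other $x$ the left side equals $(-x)_+$, and the bound follows from Jensen's inequality. Thus $\lambda Z\le_{cx}Z+\sigma_1N_k$, and (11) gives

$$\rho(Z+\sigma_1N_k+\tau_1N)\ge m(\lambda Z,\lambda\tau)=\lambda\,m(Z,\tau).$$

The left side tends to $\rho(Z+\sigma N)=m(Z,\tau)$. This is a contradiction, since $\lambda>1$ and $m(Z,\tau)>0$.

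Therefore $m(Z,\tau)=\rho(Z+\tau N)$, and (11) rules out (4). □

### B.6. Proof of Theorem 3

*Part* (i). For $0\le\alpha\le1/2$, the set of sums $\sum_iw_i(\boldsymbol x_i-\boldsymbol y)$ with $\alpha\le w_i\le1-\alpha$ is compact and convex. Its support function is

$$\boldsymbol u\mapsto\sum_i\big[(1-\alpha)\langle\boldsymbol x_i-\boldsymbol y,\boldsymbol u\rangle_+-\alpha\langle\boldsymbol x_i-\boldsymbol y,\boldsymbol u\rangle_-\big].$$

The set contains the origin exactly when this function is nonnegative. Replacing $\boldsymbol u$ by $-\boldsymbol u$, this says that $\mathrm{MD}_2(\boldsymbol y;\boldsymbol X)\ge\alpha$.

*Part* (ii). Put $q=p-1$ and $\Delta(Y)=\mathrm EY_-^q/\mathrm E|Y|^q$, read as $\Pr(Y\le0)$ if $q=0$. For an integer $M\ge2$, let $\xi^{(M)}$ equal $M-1$ with probability $1/M$ and $-1$ otherwise. As $M\to\infty$, we have $\Delta(\xi^{(M)})\to0$ if $q>1$, and $\Delta(-\xi^{(M)})\to0$ if $q<1$. We can therefore fix a centred rational sample $\xi$, never zero, with $\Delta(\xi)<\varepsilon$. This is the only place where $p\ne2$ is used.

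Let $\sigma^2$ be the variance of $\xi$, and let $\boldsymbol\xi$ be a vector of $L$ independent copies of $\xi$, independent of $v$. In each of the two cases below we define a centred variable $Y_f$ that is linear in $f\in H$ and has positive variance for $f\ne0$. As in Lemma 4, it equals $\langle\boldsymbol X,\boldsymbol u\rangle$ for a rational sample of polynomial size, now with $\bar{\boldsymbol x}=\boldsymbol 0$. Thus $\mathrm{MD}_p(\bar{\boldsymbol x};\boldsymbol X)=\inf_{f\ne0}\Delta(Y_f)$.

*The case $q\ge2$.* Use Lemma 1 with $r=q$ and put $Y_f=\langle f_v,\boldsymbol\xi\rangle$. In case (Yes), some $Y_f$ is distributed as $\xi$. In case (No), apply Lemma 3 to each block and average. For $\|f\|_{q,2}=1$, both $\mathrm E(Y_f)_+^q$ and $\mathrm E(Y_f)_-^q$ are within $\kappa+C\eta^q$ of $\mathrm E(\sigma N)_+^q$. Since $C$ does not depend on $L$, we can choose first $\kappa$ and then $\eta$ so that $\Delta(Y_f)\ge1/2-\varepsilon$ for all $f\ne0$.

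*The case $0\le q<2$.* Fix a rational $\theta>0$ with $\Delta(\xi+\theta N)<\varepsilon$. Use Lemma 1 with $r=2$ and $\eta=1/j$, and put

$$Y_f=\langle f_v,\boldsymbol\xi\rangle+\theta\,\Gamma_f^{(j)}.\tag{12}$$

Because $q<2$, the functional $\Delta$ is continuous along sequences that have bounded second moments and converge in distribution to a smoothed variable.

Along any sequence of (Yes) instances with $j\to\infty$, the distinguished vectors give $Y_f\to\xi+\theta N$ in distribution. Hence, for all large $j$, the depth is less than $\varepsilon$ on every (Yes) instance.

Now take any sequence of (No) instances with $j\to\infty$, and vectors with $\|f\|_{2,2}=1$. Along a subsequence, $\|f_v\|_2$ converges in distribution to some $S$, while $\|f_v\|_\infty\to0$ in probability. By Lindeberg's theorem applied conditionally on $v$, the variables $Y_f$ converge in distribution to $\sigma SN'+\theta N$. This limit is smoothed and symmetric, so $\Delta(Y_f)\to1/2$. Hence, for all large $j$, the depth is at least $1/2-\varepsilon$ on every (No) instance. Fixing one large $j$ completes the reduction.

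*Part* (iii). Repeat the argument for (12) with $\Delta(Y)=(1+|\operatorname{med}Y|/\operatorname{MAD}Y)^{-1}$. This functional is scale invariant, has the same continuity property, and equals $1$ at symmetric smoothed variables. Take $\xi=-\xi^{(4)}$, which equals $1$ with probability $3/4$. As $\theta\downarrow0$, the median of $\xi+\theta N$ tends to $1$ and its MAD tends to $0$. So $\Delta(\xi+\theta N)<\varepsilon$ for small $\theta$, as the argument requires. □
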